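\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\var}{\operatorname{var}}

\title{\Large Exact Inference for Average Effects in Randomized and Non-randomized Studies without Constant Effects or Bounded Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design-based causal inference offers two kinds of guarantee. Intervals that assume a constant treatment effect are valid in finite samples. Intervals for an average effect allow heterogeneity, but without known bounds on the outcomes they are valid only asymptotically. This paper shows that heterogeneity and finite-sample validity are compatible, for arbitrary real outcomes, if a fixed number of units or matched sets may be left out of the average. We determine how many must be left out in every design and every model of hidden bias. In a paired experiment the answer is five pairs for each end of a 95\% interval, however large the study. With the minimal number left out, the usual large-sample limit becomes exact after a correction of the order of the observed range divided by the sample size. This holds for completely randomized trials, finely stratified trials, and sensitivity analyses of matched observational studies. We also prove that, in any design, a linear constant-effect test with a convex critical value is an exact test for overlap-weighted average effects. For example, the usual paired interval, with 2.42 in place of 1.96 and a small-sample factor, has endpoints that are exact for the average effect in all but six pairs.
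\end{abstract}

\noindent{\it Keywords:} Causal inference, effect heterogeneity, finite-sample inference, randomization test, sensitivity analysis.

\section{Introduction}

\subsection{Constant effects and average effects}

Inference from a randomized controlled trial (RCT) or a matched observational study (OS) can rest on the treatment assignment mechanism alone. One tradition, following Fisher, hypothesizes a constant effect and obtains tests that are valid at every sample size. Rosenbaum (2002) extends these tests to biased assignments. A second tradition, following Neyman, lets effects vary and estimates their average, at the price of a normal approximation and conditions on outcomes that were never observed. Can an inference about average effects be valid in finite samples with no assumption about the outcomes, and still be as precise as Neyman's in large samples?

Earlier work gives parts of an answer. Studentized randomization tests are exact for constant effects and asymptotically valid for average effects (Wu and Ding, 2021). Fogarty (2020) obtains the same for sensitivity analysis in pairs, and Fogarty (2023) identifies obstacles in larger matched sets. Finite-sample intervals for average effects exist for binary or bounded outcomes (Rigdon and Hudgens, 2015; Aronow et al., 2021; Wilson, 2026). For the mean of a bounded i.i.d.\ sample, Romano and Wolf (2000) achieve finite-sample validity together with asymptotic efficiency. Without bounds this is impossible, because an unseen value can move a mean arbitrarily far (Bahadur and Savage, 1956). Caughey et al.\ (2023) and Su and Li (2024) avoid the difficulty by turning to quantiles of the individual effects.

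We show that the impossibility involves only a fixed number $r$ of units, and we give three results.
\begin{enumerate}
\item A convex hull argument transfers finite-sample validity from constant effects to weighted average effects, in any design (Theorem~\ref{thm:transfer}).
\item A confidence limit for the average effect on all but $r$ units exists if every pattern of assignments to $r+1$ units has probability bounded below the error rate $\alpha$. It does not exist if some pattern has probability above $\alpha$ (Theorem~\ref{thm:threshold}).
\item In the standard designs, this minimal $r$ is attained by a limit asymptotically equivalent to the usual studentized one (Theorems~\ref{thm:blocks} and~\ref{thm:complete}).
\end{enumerate}

Several ingredients have precedents. Talagrand (1995) studies an event through its convex hull in order to prove concentration inequalities. Overlap weights (Li et al., 2018) appear in a bound on an expectation in Fogarty (2023, Proposition 1). Zhao et al.\ (2019) minimize a weighted estimator over a set of propensity scores to account for hidden bias. Here a minimization of that kind accounts for the sampling error as well.

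\subsection{A small trial and a matched study}

Our starting point is the work of Yu et al.\ (2024), who study lactation and maternal weight by combining an RCT of 18 monkeys with an OS containing 231 treated monkeys. Their target is the average treatment effect on the observational treated population (ATOT). A parameter $\Gamma$ bounds hidden bias in the OS, and a parameter $\Delta$ bounds the difference between the two studies' average effects.

Effect heterogeneity is the reason for introducing $\Delta$, yet both halves of their analysis use constant-effect calculations. The small RCT is analyzed under a constant effect. The OS statistic is centered at its worst-case mean under a constant effect and is then used to test the ATOT. We show that this last step can fail, give an exact replacement, and find what each study can establish without assumptions about the outcomes.

\section{Notation and Framework}

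There are $N$ units. Unit $j$ has fixed real potential outcomes $y_j(0)$ and $y_j(1)$, and effect $\tau_j=y_j(1)-y_j(0)$. The assignment $Z\in\{0,1\}^N$ is the only random quantity, and we observe $Z$ and $Y_j=y_j(Z_j)$. The law $P$ of $Z$ belongs to a known family $\cP$, which has one member in an RCT. The units are partitioned into $I$ blocks, which may be matched sets or single units.

In a matched OS, block $i$ has $J_i\ge2$ units, exactly one of which is treated. Under Rosenbaum's model the blocks are independent, and the probabilities $\eta_j=P(Z_j=1)$ satisfy
\begin{equation}\label{eq:gamma}
\eta_j\le\Gamma\eta_{j'}\qquad\text{for all $j,j'$ in the same block.}
\end{equation}

Each unit has a weight $w_j>0$, which is a known function of $P$. The average effect is $\beta=\sum_jw_j\tau_j/\sum_jw_j$. Equal weights give the sample average effect, $w_j=\eta_j$ gives the finite-population ATOT, and generalization weights give a transported trial effect. Let $W_i$ and $\beta_i$ be the total weight and the average effect in block $i$. For $0\le r<I$, define
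\[
\beta_r^+=\max_{|\mathcal E|\le r}\ \frac{\sum_{i\notin\mathcal E}W_i\beta_i}{\sum_{i\notin\mathcal E}W_i},
\]
where $\mathcal E$ ranges over sets of blocks. Define $\beta_r^-$ by the minimum. These parameters do not depend on the realized assignment. The statement $\beta_r^+\ge L$ says that the effect averages at least $L$ over all but at most $r$ blocks.

A real-valued statistic $L(Z,Y)$ is an \emph{exact lower limit} for $\beta_r^+$ if
\[
P(L>\beta_r^+)\le\alpha\qquad\text{for every $P\in\cP$ and all real potential outcomes.}
\]
Thus an exact limit may be conservative. Upper limits for $\beta_r^-$ follow by changing signs. If the $W_i$ are equal and the $\beta_i$ have range at most $H$, then $0\le\beta_r^+-\beta\le rH/I$. An investigator willing to assume such a bound may therefore use $L-rH/I$ for $\beta$ itself.

Throughout, $0<\alpha<1/2$, $\bar\Phi=1-\Phi$ is the standard normal tail, $\bar\Phi(z_\alpha)=\alpha$, and $\|\cdot\|$ is the Euclidean norm. Section~\ref{sec:design} treats arbitrary designs, Section~\ref{sec:inference} treats the standard ones, and Section~\ref{sec:primate} returns to the primate study. All proofs are in the supplementary materials.

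\section{Design: What an Assignment Mechanism Can Establish}\label{sec:design}

\subsection{From constant effects to average effects}

Under a constant effect $b$, the adjusted outcomes $Y-bZ$ form a fixed vector $\delta$. A randomization test or sensitivity analysis compares $\delta\cdot Z$ with a critical value $h(\delta)$ chosen so that
\begin{equation}\label{eq:valid}
P\{\delta\cdot Z>h(\delta)\}\le\alpha\qquad\text{for all $\delta\in\mathbb R^N$ and $P\in\cP$.}
\end{equation}
We call $h$ a \emph{convex critical value} if $h(\delta)=\max_{m\in K}\delta\cdot m$ for a nonempty compact convex set $K$. For such $h$, condition \eqref{eq:valid} has a geometric meaning that does not involve outcomes.

\begin{lemma}\label{lem:hull}
A convex critical value satisfies \eqref{eq:valid} if and only if $K$ meets the convex hull of every set $A$ of assignments that has $P(A)>\alpha$ for some $P\in\cP$.
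\end{lemma}

We apply the lemma to the set of assignments on which an inference is wrong. If this set were too probable, it would carry a distribution whose treatment probabilities lie in $K$. Averaging under that distribution gives a contradiction, even when effects vary.

\begin{theorem}\label{thm:transfer}
Let $h$ be a convex critical value satisfying \eqref{eq:valid}. Suppose that
\[
\sum_jm_j(1-m_j)(\tau_j-b)\le0\qquad\text{for every }m\in K\cap[0,1]^N.
\]
Then the constant-effect test, which rejects $b$ when $Z\cdot(Y-bZ)>h(Y-bZ)$, rejects with probability at most $\alpha$ under every $P\in\cP$.
\end{theorem}

A rejection is thus finite-sample evidence that an overlap-weighted average effect exceeds $b$. A convex critical value is always available. Let
\begin{equation}\label{eq:zonoid}
K_P=\{E_P(\xi Z):\ \xi=\xi(Z),\ 0\le\xi\le1/\alpha,\ E_P\xi=1\},
\end{equation}
the zonoid region of Koshevoy and Mosler (1997). It contains $E_P(Z\mid A)$ whenever $P(A)\ge\alpha$. By Lemma~\ref{lem:hull}, we may take for $K$ the closed convex hull of $\bigcup_PK_P$. The resulting $h$ is the worst-case mean of the upper $\alpha$ tail of the randomization distribution, used in place of its quantile.

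\subsection{Illustration with matched pairs}

In a paired RCT with equal weights, the treated-minus-control difference is $D_i=\beta_i+\epsilon_i\delta_i$. Here the $\epsilon_i$ are independent fair signs and the $\delta_i$ are constants. Write $\bar D$ for the mean and $s^2=I^{-1}\sum_i(D_i-\bar D)^2$.

\begin{corollary}\label{cor:pairs}
Let $t>0$ satisfy $P(\sum_i\epsilon_ia_i>t\|a\|)\le\alpha$ for every $a\in\mathbb R^I$, and let $t^2\le r<I$. Then $\bar D-ts/\sqrt{I-t^2}$ is an exact lower limit for $\beta_r^+$.
\end{corollary}

The condition on $t$ is precisely what this limit needs under a constant effect, so heterogeneity requires no widening. Bentkus and Dzindzalieva (2015) prove that $P(\sum_i\epsilon_ia_i\ge t)\le3.18\,\bar\Phi(t)$ when $\|a\|\le1$. For $\alpha=0.025$ we may therefore take $t=2.42$ and $r=6$. For every $I\ge7$ and all real potential outcomes, the endpoints of
\[
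\bar D\pm2.42\,s\big/\sqrt{I-6}
\]
are exact 97.5\% limits for $\beta_6^+$ and $\beta_6^-$.

Convexity cannot simply be dropped. Take four pairs with $(\beta_i,\delta_i)=(0,1)$, $n$ pairs with $(n^{-2},0)$ and $n$ pairs with $(-n^{-2},0)$. Fix $r$ and test $b=\beta_r^+$ by the ordinary sign-flip test. When the four large differences are positive, the $p$-value tends to $1/32$ as $n\to\infty$. This event has probability $1/16$, so the test exceeds its level at $\alpha=0.05$.

Nor can the overlap weights be replaced by those of the ATOT. Consider an OS paired exactly on a binary covariate $x$, with half the treated units at each value. Let $u$ be an unmeasured binary variable, with
\[
\begin{array}{c|cccc}
x&\Pr(u=1\mid x,Z=0)&\Pr(u=1\mid x,Z=1)&y(0)&y(1)\\\hline
0&1/4&1/2&u&1/4\\
1&1/2&3/4&u&1
\end{array}
\]
Rosenbaum's model holds with $\Gamma=3$, and the population ATOT is zero. For pairs, the test in equation (3) of Yu et al.\ (2024) studentizes the average of $D_i-|D_i|/2$. This variable has mean $-3/16$ when $x=0$ and $1/4$ when $x=1$, and so has mean $1/32$ overall. The test rejects the true hypothesis with probability tending to one. Their Theorem 1 therefore needs a further restriction on the effects.

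\subsection{How many blocks must be left out}

Define
\[
p_r=\sup P(Z_j=z_j\text{ for all }j\in F),
\]
where the supremum is over $P\in\cP$, sets $F$ of $r+1$ units from distinct blocks, and values $z_j\in\{0,1\}$. This is the greatest chance that $r+1$ specified potential outcomes, in distinct blocks, all stay hidden.

For $m\in[0,1]^N$, rank the blocks by the smallest value of $\min(m_j,1-m_j)$ in each. Discard the $r$ lowest blocks, breaking ties by index, and let $S(m)$ be the set of remaining units. Put
\begin{equation}\label{eq:general}
L_r=\inf_{P\in\cP}\ \inf_{m\in K_P}\ \frac{1}{\sum_{j\in S(m)}w_j}\sum_{j\in S(m)}w_j\left\{\frac{Z_jY_j}{m_j}-\frac{(1-Z_j)Y_j}{1-m_j}\right\}.
\end{equation}

\begin{theorem}\label{thm:threshold}
Let $\cP$, the blocks and the weights be arbitrary.
\begin{enumerate}
\item[(a)] If $p_r>\alpha$, there is no exact lower limit for $\beta_r^+$.
\item[(b)] If $p_r<\alpha$, then $L_r$ is finite and is an exact lower limit for $\beta_r^+$.
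\item[(c)] In case (b), suppose that $\cP=\{P\}$, the blocks are single units, $w_j=1$ and $N\ge2r$. Suppose also that $0<a\le P(Z_j=1)\le1-a$ and that the eigenvalues of $\operatorname{cov}(Z)$ are at most $\lambda$. With $c=(1-p_r/\alpha)/(r+1)$, the Horvitz--Thompson estimator $\hat\beta$ satisfies
\[
|L_r-\hat\beta|\le\frac2a\left(\frac{\sqrt{\lambda/\alpha}}{c}+2r\right)\frac{\|Y\|}{N}.
\]
\end{enumerate}
\end{theorem}

Apart from the boundary case $p_r=\alpha$, parts (a) and (b) settle when exact inference is possible. Part (c) gives a margin of order $N^{-1/2}$ whenever these design constants and the mean square of the observed outcomes stay bounded. It needs neither a central limit theorem nor a variance estimator for the design.

\section{Inference: Exact Limits with the Large-Sample Margin}\label{sec:inference}

The limits above can be wider than the large-sample limit by a constant factor. We now remove that factor while keeping $r$ minimal.

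\subsection{Inference from independent blocks}

Suppose that the blocks are assigned independently, and that every assignment possible within a block has probability at least $q>0$. Let $D_i$ be any function of the observed data in block $i$ such that
\begin{equation}\label{eq:score}
E_PD_i\le W_i\beta_i\qquad\text{for all }P\in\cP.
\end{equation}
Define $\bar D$ and $s$ as before, and let $R=\max_iD_i-\min_iD_i$.

\begin{theorem}\label{thm:blocks}
Suppose that $(1-q)^{r+1}<\alpha$. There is a constant $C$, depending only on $\alpha$, $q$ and $r$, such that for every $I>r$ and all potential outcomes, the variables $X_i=D_i-W_i\beta_r^+$ satisfy
\begin{equation}\label{eq:selfnorm}
P\Big(\sum_iX_i>z_\alpha\|X\|+C\max_i|X_i|\Big)\le\alpha.
\end{equation}
If all $W_i=1$ and $I\ge2(z_\alpha\sqrt I+C)$, then
\begin{equation}\label{eq:limit}
\bar D-z_\alpha\frac{s}{\sqrt I}-C'\frac RI,\qquad C'=2C+2z_\alpha(z_\alpha+C),
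\end{equation}
is an exact lower limit for $\beta_r^+$.
\end{theorem}

The correction uses only the \emph{observed} range. It is negligible beside the standard error whenever $R/(s\sqrt I)\to0$, as happens almost surely for i.i.d.\ $D_i$ with finite positive variance. Regularity conditions thus affect the length of the interval but not its coverage.

Some correction is needed. If four pair differences are fair signs and the other $I-4\ge1$ are zero, then $\bar D-1.96s/\sqrt I$ exceeds $\beta_r^+=0$ with probability $1/16$. The constant $C$ produced by our proof is large. For paired trials of moderate size, Corollary~\ref{cor:pairs} is the more practical result.

\subsection{Inference from the OS}

Under \eqref{eq:gamma} with $J_i\le J$, we may take $q=1/\{1+\Gamma(J-1)\}$. If at least $r+1$ sets have size $J$, then $p_r=(1-q)^{r+1}$. The condition in Theorem~\ref{thm:blocks} then matches the threshold in Theorem~\ref{thm:threshold}.

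It remains to supply a statistic satisfying \eqref{eq:score} for the ATOT, where $w_j=\eta_j$ and $W_i=1$. Let $\psi(v)=\Gamma v$ for $v\ge0$ and $\psi(v)=v/\Gamma$ for $v<0$. For constants $\theta_i$, which may depend on covariates or external data, set
\begin{equation}\label{eq:os}
D_i=\sum_{j\in\text{block }i}\Big\{Z_j(Y_j-\theta_i)-\frac{1-Z_j}{J_i-1}\,\psi(Y_j-\theta_i)\Big\}.
\end{equation}
This is a matched analogue of the quantile-centered weighting of Dorn and Guo (2023).

\begin{proposition}\label{prop:os}
(a) Under \eqref{eq:gamma}, the statistic \eqref{eq:os} satisfies \eqref{eq:score}.

(b) Suppose that the blocks are pairs, and that the observed treated and control outcomes are i.i.d.\ across pairs with a law having finite variances. Suppose that the control outcome is continuous and that each $\theta_i$ is its $\Gamma/(1+\Gamma)$ quantile. Then \eqref{eq:limit} converges almost surely to $ED_1$. Moreover, some model satisfying \eqref{eq:gamma} produces this law and has $\beta_r^+\to ED_1$ almost surely.
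\end{proposition}

Part (a) and Theorem~\ref{thm:blocks} give an exact sensitivity analysis for matched sets of any size. Part (b) shows that in pairs its large-sample value cannot be improved. We do not claim this sharpness for larger sets, where any better statistic satisfying \eqref{eq:score} can be used in the theorem.

\subsection{Inference from the RCT}

In a stratified RCT with treatment probabilities $\pi_j\in(0,1)$ and fixed generalization weights $w_j$, the statistic
\[
D_i=\sum_{j\in\text{block }i}w_j\left\{\frac{Z_jY_j}{\pi_j}-\frac{(1-Z_j)Y_j}{1-\pi_j}\right\}
\]
satisfies \eqref{eq:score} with equality. Inequality \eqref{eq:selfnorm} then gives an exact test of each hypothesized value of $\beta_r^+$.

For a completely randomized trial, take single units as blocks and $w_j=1$. Let arm $d$ have size $n_d$, mean $\bar Y_d$ and variance $s_d^2$, computed with divisor $n_d$. Let $R$ be the larger of the two arms' observed ranges.

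\begin{theorem}\label{thm:complete}
Suppose that $n_0,n_1\ge qN$ and $(1-q)^{r+1}<\alpha$. There are constants $C$ and $N_0$, depending only on $\alpha$, $q$ and $r$, such that for every $N\ge N_0$,
\[
\bar Y_1-\bar Y_0-z_\alpha\sqrt{\frac{s_1^2}{n_1}+\frac{s_0^2}{n_0}}-C\frac RN
\]
is an exact lower limit for $\beta_r^+$.
\end{theorem}

With equal arms and $\alpha=0.025$, the theorem allows $r=5$. Since $p_4\ge1/32$, no procedure of any kind works with $r=4$.

\subsection{Combining inferences from the OS and RCT}

Let $\beta^o$ and $\beta^t$ denote $\beta_r^+$ in the OS and the RCT, each with its own $r$. The counterpart of the generalizability model of Yu et al.\ (2024) is $\beta^t\le\beta^o+\Delta$. Let $L^o$ be an exact limit at level $\alpha_o$ under bias $\Gamma$, and let $L^t$ be an exact limit at level $\alpha_t$. With the designs and weights fixed and the two assignments independent,
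\[
P\big\{\max(L^o,\,L^t-\Delta)\le\beta^o\big\}\ge(1-\alpha_o)(1-\alpha_t).
\]
This two-parameter sensitivity analysis is valid in finite samples for arbitrary outcomes and heterogeneous effects.

\section{Implications for the Primate Study}\label{sec:primate}

Table~\ref{tab:r} gives the smallest feasible $r$ in matched designs. In an OS with 231 pairs analyzed at $\Gamma=1.25$, an exact 97.5\% limit exists for the average effect in all but six pairs, and none exists for all but five.

\begin{table}[ht]
\centering
\caption{Smallest number $r$ of matched sets that must be left out of the average, for $\alpha=0.025$ and any number $I>r$ of sets.}\label{tab:r}
\begin{tabular}{lcccc}
\hline\hline
&$\Gamma=1$&$\Gamma=1.25$&$\Gamma=1.5$&$\Gamma=2$\\\hline
One control&5&6&7&9\\
Two controls&9&10&12&16\\\hline\hline
\end{tabular}
\end{table}

The primate RCT has six sets of three animals. With single animals as blocks, $p_8\ge1/27>0.025$ and $p_9=2/81<0.025$. An exact 97.5\% limit must therefore leave nine of the 18 animals out of the average. Some restriction on the outcomes, such as the constant effect assumed by Yu et al.\ (2024), is unavoidable if this trial is to speak for most of its subjects. The number left out does not grow with the study, so in a trial of a few hundred subjects it is a small fraction.

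\clearpage
\begin{center}{\Large Supplementary Materials}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs for arbitrary designs}

\subsection{Proof of Lemma 1}

If $\conv(A)$ and $K$ are disjoint, strict separation of compact convex sets gives a $\delta$ with $\delta\cdot z>h(\delta)$ for all $z\in A$. Then \eqref{eq:valid} implies $P(A)\le\alpha$. Conversely, for any $\delta$, the set of assignments $\{z:\delta\cdot z>h(\delta)\}$ has convex hull disjoint from $K$, so it has probability at most $\alpha$. The argument applies to any random vector with finitely many values. \hfill Q.E.D.

\subsection{Proof of Theorem 1}

Let $A$ be the set of assignments leading to rejection, and suppose that $P(A)>\alpha$. By Lemma~\ref{lem:hull}, some distribution $\nu$ on $A$ has mean $m\in K$, and necessarily $m\in[0,1]^N$. Since $h(\delta)\ge\delta\cdot m$ for all $\delta$, every $z\in A$ satisfies
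\[
0<\sum_j(z_j-m_j)\{y_j(z_j)-bz_j\}=\sum_j\big[z_j(1-m_j)\{y_j(1)-b\}-(1-z_j)m_jy_j(0)\big].
\]
The right side is affine in $z$. Its mean under $\nu$ is therefore $\sum_jm_j(1-m_j)(\tau_j-b)\le0$, a contradiction. \hfill Q.E.D.

\subsection{Proof of Corollary 1}

Put $b=\beta_r^+$ and $X_i=D_i-b$. Since $\|X\|^2=I\{s^2+(\bar D-b)^2\}$, the limit exceeds $b$ exactly when $\sum_iX_i>t\|X\|$. Suppose that this event $A$ has probability greater than $\alpha$. Apply Lemma~\ref{lem:hull} to the sign vector $\epsilon$ and the ball of radius $t$. It gives a distribution $\nu$ on $A$ whose mean $m\in[-1,1]^I$ has $\|m\|\le t$. On $A$, the Cauchy--Schwarz inequality gives
\[
\sum_i(1-\epsilon_im_i)X_i\ge\sum_iX_i-t\|X\|>0.
\]
Also $(1-\epsilon_im_i)X_i=(\beta_i-b)(1-\epsilon_im_i)+\delta_i(\epsilon_i-m_i)$. Averaging under $\nu$ yields $\sum_i(1-m_i^2)(\beta_i-b)>0$.

The vector with entries $1-m_i^2$ lies in the polytope $\{v\in[0,1]^I:\sum_i(1-v_i)\le r\}$. Its vertices are the 0--1 vectors with at most $r$ zeros. At each vertex $\sum_iv_i(\beta_i-b)\le0$, by the definition of $b$. This is a contradiction. \hfill Q.E.D.

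\subsection{Proof of Theorem 2}

(a) Choose $P$, $F$ and $z$ so that the event $\{Z_j=z_j\text{ for all }j\in F\}$ has probability greater than $\alpha$. For $j\in F$, set $y_j(0)=M$ if $z_j=1$, and $y_j(1)=-M$ if $z_j=0$. Set all other potential outcomes to zero. On this event $Y=0$, so any statistic $L$ is at least $\min_{z'}L(z',0)$, a finite number not depending on $M$. Omitting $r$ blocks leaves at least one unit of $F$. Hence
\[
\beta_r^+\le-M\min_{j\in F}w_j\Big/\sum_jw_j .
\]
For large $M$, we have $L>\beta_r^+$ on the whole event.

(b) Let $c=(1-p_r/\alpha)/(r+1)>0$. We first show that
\begin{equation}\label{eq:interior}
c\le m_j\le1-c\qquad\text{for all }m\in K_P\text{ and }j\in S(m).
\end{equation}
Otherwise there are $r+1$ units in distinct blocks, and values $z_j\in\{0,1\}$, with $|m_j-z_j|<c$. Write $m=E_P(\xi Z)$ as in \eqref{eq:zonoid}. Under the law with density $\xi$ relative to $P$, the union bound shows that these units all have $Z_j=z_j$ with probability greater than $1-(r+1)c=p_r/\alpha$. Because $\xi\le1/\alpha$, the same probability is at most $p_r/\alpha$. This contradiction proves \eqref{eq:interior}, and it follows that $|L_r|\le\max_j|Y_j|/c$.

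Now let $P$ be the true law, and suppose that $A=\{L_r>\beta_r^+\}$ has $P(A)>\alpha$. Then $m=E_P(Z\mid A)$ lies in $K_P$. Let $g(Z)$ be the expression minimized in \eqref{eq:general}, evaluated at this $P$ and $m$. On $A$ we have $g\ge L_r>\beta_r^+$. But $E_P(Z_j\mid A)=m_j$, so
\[
E_P(g\mid A)=\sum_{j\in S(m)}w_j\tau_j\Big/\sum_{j\in S(m)}w_j\le\beta_r^+,
\]
a contradiction.

(c) Let $\pi=EZ$ and $m=E(\xi Z)\in K_P$. Since $E\xi^2\le1/\alpha$, every unit vector $\delta$ satisfies
\[
\delta\cdot(m-\pi)=E\{\xi\,\delta\cdot(Z-\pi)\}\le\sqrt{\lambda/\alpha}.
\]
Thus $\|m-\pi\|\le\sqrt{\lambda/\alpha}$. By \eqref{eq:interior} and the Cauchy--Schwarz inequality, replacing $m$ by $\pi$ inside the braces in \eqref{eq:general} changes the sum by at most $\sqrt{\lambda/\alpha}\,\|Y\|/(ac)$. Restoring the $r$ omitted units changes it by at most $r\|Y\|/a$ and gives $N\hat\beta$. Finally, $|N\hat\beta-(N-r)\hat\beta|\le r\|Y\|/a$. Dividing by $N-r\ge N/2$ proves the bound. \hfill Q.E.D.

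\section{Proofs for the standard designs}

We use two published normal approximations. In each, $U$ has standard deviation $\sigma>0$, and
\[
\rho(U)=\sup_x|P(U-EU\le x)-\Phi(x/\sigma)|.
\]
If $U-EU$ is a sum of independent centered variables $\zeta_i$, the Berry--Esseen theorem gives $\rho(U)\le c_0\sum_iE|\zeta_i|^3/\sigma^3$. If $U$ is the sum of a simple random sample from numbers $x_j$ with mean $\bar x$, the theorem of Bolthausen (1984) gives $\rho(U)\le c_0\sum_j|x_j-\bar x|^3/\sigma^3$. Here $c_0$ is an absolute constant. We write $z$ for $z_\alpha$.

\subsection{A lemma on studentized sums}

In our applications, $M$ is the $(r+1)$th largest magnitude that a block can produce, and $G$ is an event on which a value at least that large is observed. The normal approximation has an error governed by $M$, and a correction of that size is guaranteed only on $G$. The next lemma shows that this is enough. Its linearization of the standard error is a familiar step in normal approximations for Student's statistic; see Bentkus et al.\ (1996).

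\begin{lemma}\label{lem:student}
Fix $0\le p<\alpha$ and $\kappa\ge1$. There is a constant $C_1=C_1(p,\alpha,\kappa)$ with the following property. Let $\omega,T,Q,Q',V$ take finitely many values, with $Q,Q',V\ge0$ and $V\ge Q-Q'$. Let $G$ be an event determined by $\omega$, with $P(G^c)\le p$. Let $M>0$ and $B_0\ge0$ be constants. Suppose that conditionally on each value of $\omega$, with $B=(EQ)^{1/2}$,
\begin{enumerate}
\item[(i)] $B_0/2\le B\le B_0$, $\ ET\le\kappa M$, $\ \sd(T)\le B+\kappa M$, $\ \sd(Q)\le\kappa MB$ and $EQ'\le\kappa M^2$;
\item[(ii)] $\rho(U)\le\kappa M/\sd(U)$ for every nonconstant $U=T-aQ$ with $0\le a\le1/M$.
\end{enumerate}
Then, with the convention $M/0=\infty$,
\[
P\big(T>z\sqrt V+C_1M1_G\big)\le\alpha-\min\{\kappa M/B_0,\ (\alpha-p)/2\}.
\]
\end{lemma}

\noindent{\bf Proof.} Put $\varepsilon=M/B_0$ and $F_\omega(u)=P(T>z\sqrt V+u\mid\omega)$. We first find $\varepsilon_1>0$ and $c$, depending only on $\alpha$ and $\kappa$, such that
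\begin{equation}\label{eq:tail}
F_\omega(u)\le\max\{\alpha/2,\ \bar\Phi(z+u/B_0)\}+c\varepsilon\qquad(u\ge0,\ \varepsilon\le\varepsilon_1).
\end{equation}
Condition on $\omega$ and put $e=M/B\le2\varepsilon$. Choose $\varepsilon_1$ so that $e\le1/4$, $ze\le2$ and $(\kappa+3z)e\le z/2$. By the inequalities of Markov and Chebyshev, outside an event of probability at most $(\kappa+\kappa^2)e$ we have
\[
Q'\le MB\qquad\text{and}\qquad|Q-B^2|\le B^2\sqrt e.
\]
Then $V/B^2\ge1+y$, where $y=(Q-B^2)/B^2-e$ satisfies $|y|\le2\sqrt e\le1$. The inequality $\sqrt{1+y}\ge1+y/2-y^2/2$, valid for $y\ge-1$, gives
\[
\sqrt V\ge B+\frac{Q-B^2}{2B}-3M.
\]
Let $U=T-zQ/(2B)$. Outside the exceptional event, $T>z\sqrt V+u$ implies
\[
U-EU>x,\qquad\text{where }x=zB+u-(\kappa+3z)M\ge zB/2.
\]
By (i), $\sigma=\sd(U)\le B+\kappa(1+z/2)M$. If $\sigma^2\le\alpha x^2/2$, Chebyshev's inequality gives $P(U-EU>x)\le\alpha/2$. Otherwise $\sigma\ge\sqrt{\alpha/2}\,zB/2$, and (ii) gives $P(U-EU>x)\le\bar\Phi(x/\sigma)+O(e)$. Moreover,
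\[
\frac x\sigma\ge\frac{z+u/B-(\kappa+3z)e}{1+\kappa(1+z/2)e}.
\]
Both $\Phi'(v)$ and $v\Phi'(v)$ are bounded, so $\bar\Phi(x/\sigma)\le\bar\Phi(z+u/B)+O(e)$ uniformly in $u\ge0$. Since $B\le B_0$, this proves \eqref{eq:tail}.

Let $\varepsilon_0=\min[\varepsilon_1,\ (1-p)\alpha/\{2(c+\kappa)\}]$. Choose $C_1>\kappa$ so that
\[
\bar\Phi(z+C_1\varepsilon_0)\le\frac\alpha2\qquad\text{and}\qquad\Big(\frac{1/\varepsilon_0+\kappa}{C_1-\kappa}\Big)^2\le\frac{\alpha-p}2.
\]

Suppose that $\varepsilon\le\varepsilon_0$. By \eqref{eq:tail}, $F_\omega(0)\le\alpha+c\varepsilon$. Because $\bar\Phi$ is convex on $[0,\infty)$, \eqref{eq:tail} also gives $F_\omega(C_1M)\le\alpha-\alpha\varepsilon/(2\varepsilon_0)+c\varepsilon$. We use the first bound on $G^c$ and the second on $G$. The probability in the lemma is then at most
\[
\alpha-\frac{(1-p)\alpha\varepsilon}{2\varepsilon_0}+c\varepsilon\le\alpha-\kappa\varepsilon.
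\]

Suppose instead that $\varepsilon>\varepsilon_0$. Then $\sd(T\mid\omega)\le(1/\varepsilon_0+\kappa)M$, and Chebyshev's inequality gives $F_\omega(C_1M)\le(\alpha-p)/2$. The probability in the lemma is at most $p+(\alpha-p)/2=\alpha-(\alpha-p)/2$. \hfill Q.E.D.

\subsection{Proof of Theorem 3}

Let $M_i$ be the largest possible value of $|X_i|$, and number the blocks so that $M_1\ge\dots\ge M_I$. Put $M=M_{r+1}$ and $X^*=\max_i|X_i|$. By \eqref{eq:score} and the definition of $\beta_r^+$,
\begin{equation}\label{eq:null}
\sum_{i>r}EX_i\le0.
\end{equation}
We will take $C=r+1+C_1$. If $M=0$, then $\sum_iX_i\le rX^*$ and the event in \eqref{eq:selfnorm} is impossible. So assume that $M>0$, and set
\[
\omega=(X_1,\dots,X_{r+1}),\qquad T=\sum_{i>r+1}X_i,\qquad V=Q=\sum_{i>r+1}X_i^2,\qquad Q'=0.
\]
Let $G$ be the event that $|X_i|=M_i$ for some $i\le r+1$. Then $P(G^c)\le p=(1-q)^{r+1}$, and $X^*\ge M1_G$. Since $\sum_{i\le r+1}X_i\le(r+1)X^*$, the event in \eqref{eq:selfnorm} implies $T>z\sqrt V+C_1M1_G$.

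We check the conditions of Lemma~\ref{lem:student}. The pair $(T,Q)$ is independent of $\omega$, so we take $B_0=B$. From \eqref{eq:null}, $ET\le-EX_{r+1}\le M$. By independence, $\var T\le B^2$ and $\var Q\le\sum_{i>r+1}EX_i^4\le M^2B^2$. For $0\le a\le1/M$, the centered summands of $T-aQ$ are bounded by $4M$, so the Berry--Esseen theorem gives (ii). The lemma applies with $\kappa=\max(1,4c_0)$ and proves \eqref{eq:selfnorm}.

For the last claim, suppose that \eqref{eq:limit} exceeds $\beta_r^+$, and put $x=\bar D-\beta_r^+$. Then $x>0$ and $Ix>z\sqrt I\,s+C'R$. Let $\gamma=(z\sqrt I+C)/I\le1/2$. Using $s\le R$ and $\gamma\sqrt I\le z+C$, we obtain
\[
(1-\gamma)Ix>z\sqrt I\,s-z(z+C)R+C'R/2=z\sqrt I\,s+CR.
\]
Therefore
\[
\sum_iX_i=Ix>z\sqrt I(s+x)+C(R+x)\ge z\|X\|+CX^*,
\]
which has probability at most $\alpha$. \hfill Q.E.D.

\subsection{Proof of Theorem 4}

All constants below depend only on $\alpha$, $q$ and $r$, and $N$ is larger than such a constant. Fix $p$ with $(1-q)^{r+1}<p<\alpha$.

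\emph{Reduction.} Adding a constant to all $y_j(1)$, or to all $y_j(0)$, shifts the limit and $\beta_r^+$ equally. We may thus assume that zero is a median of each list. Let $A$ be the event that each arm contains both a nonnegative and a nonpositive observed outcome. Then $P(A^c)\le4\cdot2^{-qN}$, and on $A$ we have $R\ge Y^*=\max_j|Y_j|$.

Number the units so that $M_j=\max_d|y_j(d)|$ is nonincreasing, and put $M=M_{r+1}$. Let $\omega=(Z_1,\dots,Z_{r+1})$, and let $G$ be the event that $|Y_j|=M_j$ for some $j\le r+1$. At most one value of $\omega$ lies outside $G$, so
\[
P(G^c)\le\{(1-q)N/(N-r)\}^{r+1}\le p.
\]

Given $\omega$, the other $N'=N-r-1$ units form a completely randomized trial with arm sizes $n_d'\in[n_d-r-1,n_d]$. Among these units, let $\mu_d$ be the mean of $y_j(d)$, let $S_d=\sum_{j>r+1}\{y_j(d)-\mu_d\}^2$, and let $\bar Y_d'$ be the observed mean in arm $d$. Omitting the first $r$ units shows that
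\[
\beta_r^+\ge\mu_1-\mu_0-\frac{4M}{N-r}\ge\mu_1-\mu_0-\frac{8M}N.
\]
Also $N|\bar Y_d-\bar Y_d'|\le2(r+1)Y^*/q$. Define
\[
T=N\{\bar Y_1'-\bar Y_0'-(\mu_1-\mu_0)\}+8M,\qquad V=N^2\Big(\frac{s_1^2}{n_1}+\frac{s_0^2}{n_0}\Big),
\]
and take $C=C_1+4(r+1)/q$. If $A$ occurs and the limit exceeds $\beta_r^+$, then
\begin{equation}\label{eq:fail}
T>z\sqrt V+C_1Y^*\ge z\sqrt V+C_1M1_G.
\end{equation}
If $M=0$, then both arms contain a zero and $T=0$, so the limit never exceeds $\beta_r^+$. Assume that $M>0$.

\emph{Conditions of Lemma~\ref{lem:student}.} Put
\[
Q=\sum_d\frac{N^2}{n_d^2}\sum_{j>r+1:\,Z_j=d}(Y_j-\mu_d)^2,\qquad Q'=\sum_d\frac{N^2}{n_d^2}\,n_d'(\bar Y_d'-\mu_d)^2.
\]
Removing observations cannot increase a sum of squares about the mean, so $V\ge Q-Q'$. Conditionally on $\omega$,
\[
B^2=EQ=\sum_d\frac{N^2n_d'S_d}{n_d^2N'}.
\]
Thus $B^2$ is within constant factors of $S_0+S_1$, and $B=O(M\sqrt N)$. It depends on $\omega$ only through the $n_d'$, so $B_0/2\le B\le B_0$, where $B_0$ is its largest value. Neyman's variance bound gives
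\[
\var T\le\sum_d\frac{N^2S_d}{(N'-1)n_d'}\le\{1+O(1/N)\}B^2,
\]
and hence $\sd(T)\le B+O(M)$. Further, $ET=8M$ and $EQ'=O\{(S_0+S_1)/N\}=O(M^2)$.

Both $T$ and $Q$ are affine in the remaining $Z_j$, with coefficients $O(M)$ and $O(M^2)$ respectively. Under complete randomization with these arm sizes, the variance of $\sum_jx_jZ_j$ is within constant factors of $\sum_j(x_j-\bar x)^2$. The squared coefficients of $Q$ sum to $O\{M^2(S_0+S_1)\}$, so $\sd(Q)=O(MB)$. This verifies (i). For $0\le a\le1/M$, the coefficients of $T-aQ$ are $O(M)$, so Bolthausen's bound verifies (ii).

\emph{Conclusion.} By Lemma~\ref{lem:student} and \eqref{eq:fail}, the limit exceeds $\beta_r^+$ with probability at most
\[
\alpha-\min\{\kappa M/B_0,\ (\alpha-p)/2\}+4\cdot2^{-qN}.
\]
Since $M/B_0$ is at least a constant times $N^{-1/2}$, this is at most $\alpha$ for $N\ge N_0$. \hfill Q.E.D.

\subsection{Proof of Proposition 1}

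(a) Model \eqref{eq:gamma} implies $1/\Gamma\le(J_i-1)\eta_j/(1-\eta_j)\le\Gamma$. Hence $(1-\eta_j)\psi(v)/(J_i-1)\ge\eta_jv$ for every real $v$, and
\[
ED_i\le\sum_j\eta_j\{y_j(1)-\theta_i\}-\sum_j\eta_j\{y_j(0)-\theta_i\}=\beta_i,
\]
where the sums run over block $i$.

(b) The convergence of \eqref{eq:limit} follows from the strong law and from $R/I\to0$. To construct the model, let $\eta=\Gamma/(1+\Gamma)$ and let $\theta$ be the stated quantile. For each pair, draw $(a_1,b_1)$ from the observed law of the treated and control outcomes, conditioned on the control outcome being at most $\theta$. Independently draw $(a_2,b_2)$, conditioned on the control outcome exceeding $\theta$.

Give one unit $\{y(1),y(0)\}=(a_1,b_2)$ and treatment probability $\eta$. Give the other $(a_2,b_1)$ and probability $1-\eta$. Then \eqref{eq:gamma} holds. We observe $(a_1,b_1)$ with probability $\eta$ and $(a_2,b_2)$ otherwise, which reproduces the observed law. Conditionally on the potential outcomes,
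\begin{align*}
ED_i&=\eta\{a_1-\theta-(b_1-\theta)/\Gamma\}+(1-\eta)\{a_2-\theta-\Gamma(b_2-\theta)\}\\
&=\eta(a_1-b_2)+(1-\eta)(a_2-b_1)=\beta_i.
\end{align*}
The $\beta_i$ are therefore i.i.d.\ and integrable, with mean equal to the unconditional mean of $D_1$. Since $\max_i|\beta_i|/I\to0$ almost surely, $\beta_r^+$ converges to that mean. \hfill Q.E.D.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aronow, P. M., Robins, J. M., Saarinen, T., S\"avje, F. and Sekhon, J. (2021). Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\item Bentkus, V., Bloznelis, M. and G\"otze, F. (1996). A Berry--Ess\'een bound for Student's statistic in the non-i.i.d.\ case. \emph{J. Theoret. Probab.} 9, 765--796.
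\item Bentkus, V. and Dzindzalieva, D. (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli} 21, 1231--1237.
\item Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.
\item Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{J. R. Stat. Soc. B} 85, 1471--1491.
\item Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{J. Amer. Statist. Assoc.} 118, 2645--2657.
\item Fogarty, C. B. (2020). Studentized sensitivity analysis for the sample average treatment effect in paired observational studies. \emph{J. Amer. Statist. Assoc.} 115, 1518--1530.
\item Fogarty, C. B. (2023). Testing weak nulls in matched observational studies. \emph{Biometrics} 79, 2196--2207. Cited by the numbering of arXiv:1908.07352.
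\item Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. \emph{Ann. Statist.} 25, 1998--2017.
\item Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{J. Amer. Statist. Assoc.} 113, 390--400.
\item Rigdon, J. and Hudgens, M. G. (2015). Randomization inference for treatment effects on a binary outcome. \emph{Stat. Med.} 34, 924--935.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.
\item Rosenbaum, P. R. (2002). \emph{Observational Studies}, 2nd ed. Springer.
\item Su, Y. and Li, X. (2024). Treatment effect quantiles in stratified randomized experiments and matched observational studies. \emph{Biometrika} 111, 235--254.
\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 73--205.
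\item Wilson, B. (2026). Randomization inference for matched pairs with binary outcomes. arXiv:2609.03227.
\item Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. \emph{J. Amer. Statist. Assoc.} 116, 1898--1913.
\item Yu, R., Karmakar, B., Vandeleest, J. and Schwarz, E. B. (2024). Using a two-parameter sensitivity analysis framework to efficiently combine randomized and non-randomized studies. arXiv:2412.03731.
\item Zhao, Q., Small, D. S. and Bhattacharya, B. B. (2019). Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. \emph{J. R. Stat. Soc. B} 81, 735--761.
\end{list}
}

\end{document}
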